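\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\cbox}[1]{[\!\langle #1\rangle\!]}
\newcommand{\cdia}[1]{\langle\![ #1 ]\!\rangle}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Kd}{\widehat{K}}
\newcommand{\LG}{\mathcal{L}_{EL}^{G}}
\newcommand{\LH}{\mathcal{L}_{EL}^{H}}
\newcommand{\Old}{\mathbf{CoGAL}}
\newcommand{\New}{\mathbf{CoGAL}^{*}}

\title{A Short Completeness Proof for a Corrected Axiomatisation\\
of Coalition and Group Announcement Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalition and Group Announcement Logic describes what agents can bring about by
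public announcements, with or without opponents speaking at the same time.
Galimullin and Alechina proposed an infinitary axiomatisation of it in 2017.
They later found a gap in the completeness proof and moved to a language with a
new operator. We show that the 2017 system is incomplete, so its completeness
theorem is false as stated. We then give a corrected infinitary Hilbert system
for the original language and semantics, and prove it sound and complete for any
finite set of agents and a countably infinite set of propositional variables.
The proof uses no necessity forms, no canonical model and no complexity measure
on formulas.
\end{abstract}

\section{Introduction}

Suppose that Dana and Eli have marked Finn's exam. If the mark is read out, Finn
learns it. Public Announcement Logic ($\mathbf{PAL}$) \cite{plaza} describes such
changes of knowledge. That the two markers have \emph{some} announcement after
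which Finn knows his mark is a statement of Group Announcement Logic
($\mathbf{GAL}$) \cite{gal}. That Dana can inform Finn \emph{whatever Eli says at
the same moment} is a statement of Coalition Announcement Logic ($\mathbf{CAL}$)
\cite{cal}. If Dana and Eli have to take turns, they can still imitate
simultaneous speech: Dana seals her statement in an envelope, Eli speaks, and then
the envelope is opened. The idea of this paper is to build such an envelope into
an epistemic model.

Galimullin and Alechina \cite{ga17} combined $\mathbf{GAL}$ and $\mathbf{CAL}$.
Their main theorem says that a certain infinitary Hilbert system, $\Old$, is sound
and complete for the combination. In a corrected version \cite{ga18} they report a
gap in their Lindenbaum Lemma and leave the completeness of $\Old$ open. The
difficulty is that a coalition's winning announcement must succeed against
infinitely many replies, and the construction has to secure all these facts at
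once. They overcome it by adding an operator for this purpose, the
\emph{relativised} group announcement, and they axiomatise the resulting logic
$\mathbf{CoRGAL}$ (see also \cite{g21} and the survey \cite{tba}). That is the
closest earlier result. We know of no earlier complete axiomatisation in the
original language.

The theorem of \cite{ga17} cannot be proved as it stands: the valid formula
$\cdia{G}\top$ is not derivable in $\Old$ (Proposition~\ref{prop:false}). So the
proof system has to change. We give a corrected infinitary system $\New$ and prove
that it derives exactly the valid formulas (Theorem~\ref{thm:main}). The language,
the models and the truth definition are those of \cite{ga17}, and there is no
restriction on formulas or coalitions. The set of agents is finite, as it is there.
We take the countable set of variables to be infinite, because one rule needs a
fresh variable.

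The proofs in \cite{ga17,ga18} extend the completeness proof for Arbitrary Public
Announcement Logic \cite{apal,simple}. They use necessity forms, theories closed
under infinitary rules, a Lindenbaum Lemma for these theories, a canonical model,
and an induction on three complexity measures, most cases of which are imported
from \cite{simple}. We replace this apparatus by one extension lemma for finite
trees and a structural induction. The price of staying in the original language is
one axiom and one rule whose soundness needs an argument
(Lemmas~\ref{lem:axiom} and~\ref{lem:rule}). No earlier completeness theorem is used.

Several ingredients are borrowed. The idea of separating the two quantifiers of the
coalition operator by an intermediate formula comes from \cite{ga18}, and our $A14$
and $R9$ are modelled on the axiom and rule for that operator given there. Rules
with conclusions of the shape $\alpha\to[\theta]\varphi$ appear in \cite{apal}.
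Rules with a fresh variable go back to Gabbay \cite{gabbay}, and step-by-step
construction of models is standard \cite[Sections 4.6 and 4.7]{bdv}. What we add is
the envelope, which supplies the intermediate formula without a new operator, and a
version of the construction that accommodates it.

\section{Coalition and Group Announcement Logic}

\subsection{Syntax and Semantics}

Fix a finite set $A$ of agents and a countably infinite set $P$ of variables. The
letter $G$ ranges over all subsets of $A$, and \emph{$H$ always stands for
$A\setminus G$}.

\begin{definition}[Language]
Formulas are given by
\[
\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid K_a\varphi \mid
[\varphi]\varphi \mid [G]\varphi \mid \cbox{G}\varphi
\qquad (p\in P,\ a\in A).
\]
The other connectives, $\top$ and $\bot$ are the usual abbreviations, and an empty
conjunction is $\top$. We write $\Kd_a$, $\dia{\theta}$, $\dia{G}$ and $\cdia{G}$
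for $\neg K_a\neg$, $\neg[\theta]\neg$, $\neg[G]\neg$ and $\neg\cbox{G}\neg$.
A formula is \emph{epistemic} if it is built from variables by $\neg$, $\wedge$ and
the $K_a$. The set $\LG$ consists of the formulas $\bigwedge_{i\in G}K_i\psi_i$ with
every $\psi_i$ epistemic. We abbreviate
\[
\varphi_{\psi,\chi} := \psi\to\dia{\psi\wedge\chi}\varphi .
\]
\end{definition}

\begin{definition}[Semantics]
A \emph{model} $M=(W,\sim,V)$ has a non-empty set $W$ of states, an equivalence
relation $\sim_a$ on $W$ for each agent $a$, and a valuation
$V\colon P\to\mathcal{P}(W)$. Its restriction to the states satisfying $\theta$ is
written $M^\theta$. Variables and connectives are interpreted as usual, and
\[
\begin{array}{lcl}
(M,w)\models K_a\varphi &\text{iff}& (M,v)\models\varphi \text{ for all } v\sim_a w,\\
(M,w)\models[\theta]\varphi &\text{iff}& (M,w)\models\theta \text{ implies } (M^\theta,w)\models\varphi,\\
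(M,w)\models[G]\varphi &\text{iff}& \forall\psi\in\LG:\ (M,w)\models[\psi]\varphi,\\
(M,w)\models\cbox{G}\varphi &\text{iff}& \forall\psi\in\LG\ \exists\chi\in\LH:\ (M,w)\models\varphi_{\psi,\chi}.
\end{array}
\]
A formula is \emph{valid} if it holds at every state of every model.
\end{definition}

Since $\LH$ is non-empty, the last two clauses also hold behind an announcement:
\begin{align}
(M,w)\models[\theta][G]\varphi &\quad\text{iff}\quad
\forall\psi\in\LG:\ (M,w)\models[\theta][\psi]\varphi, \label{eq:group}\\
(M,w)\models[\theta]\cbox{G}\varphi &\quad\text{iff}\quad
\forall\psi\in\LG\ \exists\chi\in\LH:\ (M,w)\models[\theta]\varphi_{\psi,\chi}.
\label{eq:coal}
\end{align}

\subsection{Axiomatisation and Some Logical Properties}

We first recall the system of \cite{ga17} and show that it is incomplete.

\begin{definition}[The original system]
The \emph{basic} axioms and rules are
\[
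\begin{array}{llll}
(A0)&\text{instances of tautologies}, &(A7)&[\theta](\varphi\wedge\psi)\leftrightarrow([\theta]\varphi\wedge[\theta]\psi),\\
(A1)&K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi), &(A8)&[\theta]K_a\varphi\leftrightarrow(\theta\to K_a[\theta]\varphi),\\
(A2)&K_a\varphi\to\varphi, &(A9)&[\theta][\psi]\varphi\leftrightarrow[\theta\wedge[\theta]\psi]\varphi,\\
(A3)&K_a\varphi\to K_aK_a\varphi, &(A10)&[G]\varphi\to[\psi]\varphi\quad(\psi\in\LG),\\
(A4)&\neg K_a\varphi\to K_a\neg K_a\varphi, &(R0)&\text{from $\varphi$ and $\varphi\to\psi$ infer $\psi$},\\
(A5)&[\theta]p\leftrightarrow(\theta\to p), &(R1)&\text{from $\varphi$ infer $K_a\varphi$},\\
(A6)&[\theta]\neg\varphi\leftrightarrow(\theta\to\neg[\theta]\varphi), &(R2)&\text{from $\varphi$ infer $[\theta]\varphi$}.
\end{array}
\]
Let $\eta$ range over the necessity forms
$\eta::=\sharp\mid\varphi\to\eta\mid K_a\eta\mid[\varphi]\eta$, and let
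$\eta(\varphi)$ result from putting $\varphi$ for $\sharp$. The system $\Old$ adds
\[
\begin{array}{ll}
(A11)&\cdia{G}\varphi\to\dia{G}[H]\varphi,\\
(R3)&\text{from $\varphi$ infer $[G]\varphi$},\\
(R4)&\text{from $\varphi$ infer $\cbox{G}\varphi$},\\
(R5)&\text{from $\eta([\psi]\varphi)$ for all $\psi\in\LG$ infer $\eta([G]\varphi)$},\\
(R6)&\text{if each $\psi\in\LG$ has a $\chi\in\LH$ with $\eta(\varphi_{\psi,\chi})$ derived, infer $\eta(\cbox{G}\varphi)$}.
\end{array}
\]
\end{definition}

\begin{proposition}\label{prop:false}
For every $G$, the formula $\cdia{G}\top$ is valid but not derivable in $\Old$.
\end{proposition}

\begin{proof}
The announcement $\bigwedge_{i\in G}K_i\top$ witnesses validity. Now alter the
semantics by making every formula of the form $\cbox{G'}\varphi$ true everywhere,
and keep all the other clauses. The basic axioms remain valid, and $R0$--$R3$
preserve validity, since checking them involves only the clauses of the operators
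they display. The same goes for $R5$: by induction on $\eta$, the formula
$\eta([G]\varphi)$ holds at a state iff all the $\eta([\psi]\varphi)$ do. The
antecedent of $A11$ is now always false. The conclusions of $R4$ and $R6$ are now
always true, because $\eta(\xi)$ is valid whenever $\xi$ is. So every derivable
formula is valid in the altered semantics. But
$\cdia{G}\top=\neg\cbox{G}\neg\top$ is false there.
\end{proof}

To repair the system we need a formula that can stand in for `$\varphi_{\psi,\chi}$
holds for some $\chi\in\LH$'. The obvious candidate is $[\psi]\dia{H}\varphi$.
However, announcing $\psi$ first may erase distinctions that $H$ needs for its reply
(see \cite{dolgorukov} for a small example). We therefore record $\psi$ on extra
states, called \emph{tags}, which are marked by a variable $m$.

\begin{definition}[Sealed announcement]\label{def:seal}
Given $m\in P$, a group $G$, formulas $\theta,\varphi$, and
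$\psi=\bigwedge_{i\in G}K_i\psi_i\in\LG$, put
\[
\begin{aligned}
\tau_i&:=m\wedge\bigwedge_{a\in A\setminus\{i\}}K_a m, &\qquad
B&:=\neg m\wedge\bigwedge_{i\in G}\Kd_i\tau_i,\\
D&:=B\wedge[B]\theta, &
S&:=D\vee\Bigl(m\wedge\bigwedge_{i\in G}K_i[D]\psi_i\Bigr),
\end{aligned}
\]
\[
\Sigma(\theta,\psi,\varphi):=\dia{D}\psi\to\dia{S}\dia{H}\dia{B}\varphi .
\]
The dependence on $m$ and $G$ is left implicit.
\end{definition}

The formula $B$ holds at an unmarked state when, for each $i\in G$, its $i$-class
contains a tag for $i$, that is, a $\tau_i$-state. The simultaneous announcement is
to take place in $M^D=(M^B)^\theta$. Announcing $S$ seals the envelope: all of $M^D$
stays, but an $i$-class loses its tags if $K_i\psi_i$ fails on it in $M^D$. Then $H$
speaks. Announcing $B$ opens the envelope: it removes the tags, together with the
states that have lost theirs.

\begin{definition}[The corrected system]
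The system $\New$ consists of the basic axioms and rules and the following, where
$m\in P$, $\psi\in\LG$, $\chi\in\LH$, and the other formulas are arbitrary:
\[
\begin{array}{ll}
(A12)&[\theta](\varphi\to\xi)\to([\theta]\varphi\to[\theta]\xi),\\
(A13)&[\top]\varphi\to\varphi,\\
(A14)&[B][\theta]\varphi_{\psi,\chi}\to\Sigma(\theta,\psi,\varphi),\\
(R7)&\text{from $\alpha\to[\theta][\psi]\varphi$ for all $\psi\in\LG$ infer $\alpha\to[\theta][G]\varphi$},\\
(R8)&\text{from $[\theta]\varphi_{\psi,\chi}\to\alpha$ for one $\psi$ and all $\chi\in\LH$ infer $[\theta]\cbox{G}\varphi\to\alpha$},\\
(R9)&\text{from $\dia{B}\alpha\to\Sigma(\theta,\psi,\varphi)$ for all $\psi\in\LG$ infer $\alpha\to[\theta]\cbox{G}\varphi$},\\
&\text{provided that $m$ does not occur in $\alpha$, $\theta$ or $\varphi$}.
\end{array}
\]
We write $\vdash\varphi$, and call $\varphi$ a \emph{theorem}, if $\varphi$ is in the
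least set that contains these axioms and is closed under these rules.
\end{definition}

\begin{lemma}\label{lem:axiom}
$A14$ is valid.
\end{lemma}

\begin{proof}
Let $\chi=\bigwedge_{j\in H}K_j\chi_j$, and suppose that
$[B][\theta]\varphi_{\psi,\chi}$ and $\dia{D}\psi$ hold at $(M,w)$. Then
$(M^D,w)\models\dia{\psi\wedge\chi}\varphi$. Put $N=M^S$, so that $N^{\neg m}=M^D$.
The validities $A5$--$A8$ rewrite $[\neg m]\chi_j$ into an equivalent epistemic
formula $\chi'_j$. Put $\chi'=\bigwedge_{j\in H}K_j\chi'_j\in\LH$. It suffices to
show that
\[
(N^{\chi'})^B=(M^D)^{\psi\wedge\chi},
\]
for then $(M,w)\models\dia{S}\dia{\chi'}\dia{B}\varphi$.

Both sides are restrictions of $M^D$, and a state $u$ of $M^D$ satisfies $\chi'$ in
$N$ iff it satisfies $\chi$ in $M^D$. For a state $u$ that does so, we must check
that $(N^{\chi'},u)\models B$ iff $(M^D,u)\models\psi$.

Suppose that $(N^{\chi'},u)\models B$, and let $i\in G$. Some $m$-state $t\sim_i u$
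lies in $N$. By the definition of $S$ we have $(M,t)\models K_i[D]\psi_i$, and so
$(M^D,u)\models K_i\psi_i$.

Conversely, suppose that $(M^D,u)\models\psi$, and let $i\in G$. Since
$(M,u)\models B$, there is $t\sim_i u$ with $(M,t)\models\tau_i$. The formula
$K_i[D]\psi_i$ holds at $(M,t)$ because it holds at $(M,u)$. For $a\ne i$, the
$a$-class of $t$ contains only $m$-states. Hence $K_k[D]\psi_k$ holds vacuously at
$(M,t)$ for $k\in G\setminus\{i\}$, and $t$ lies in $N$. For the same reason $\chi'$
holds at $(N,t)$. So $t$ lies in $N^{\chi'}$, where it still satisfies $\tau_i$.
Thus $(N^{\chi'},u)\models B$.
\end{proof}

\begin{lemma}\label{lem:rule}
$R9$ preserves validity.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails at $(M,w)$, where $M=(W,\sim,V)$. We construct a
model in which one of the premises fails.

\emph{Freeing $m$.} We may assume that $V(m)=\emptyset$. To see this, list the
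variables absent from $\alpha,\theta,\varphi$ as $m=p_0,p_1,\dots$. Put
$V'(p_0)=\emptyset$ and $V'(p_{n+1})=V(p_n)$, and leave the other variables alone.
The substitution $p_n\mapsto p_{n+1}$, and in the other direction
$p_0\mapsto\bot$, $p_{n+1}\mapsto p_n$, show that in every restriction of the model
the announcements of each group define the same family of sets under $V$ and $V'$.
The quantifiers depend only on these families. By induction, for all restrictions at
once, each formula without the $p_n$ has the same truth set under $V$ and $V'$.

So $\alpha$ and $\theta$ hold at $(M,w)$, and there is $\psi\in\LG$ such that
\begin{equation}\label{eq:win}
(M^\theta,w)\models\psi,\qquad
(M^\theta,w)\not\models\dia{\psi\wedge\chi}\varphi\ \text{ for all }\chi\in\LH .
\end{equation}

\emph{Adding tags.} Extend $M$ to a model $M^+$ as follows. For each $i\in G$, add
one new state, an \emph{$i$-tag}, to each $\sim_i$-class of $M$. For each $a\neq i$,
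let the set of all $i$-tags be one new $\sim_a$-class. At the tags, make $m$ true and
every other variable false. Write $t_i(u)$ for the $i$-tag in the $i$-class of
$u\in W$.

In $M^+$ the formula $B$ defines $W$. Hence $(M^+)^B=M$ and $(M^+)^D=M^\theta$, and
both $\dia{B}\alpha$ and $\dia{D}\psi$ hold at $(M^+,w)$. Let $U$ be the domain of
$M^\theta$. The model $N=(M^+)^S$ consists of $U$ and some tags, and for $u\in U$
\begin{equation}\label{eq:tag}
t_i(u)\text{ lies in }N\quad\text{iff}\quad(M^\theta,u)\models K_i\psi_i .
\end{equation}
It remains to show that $(N,w)\not\models\dia{H}\dia{B}\varphi$.

\emph{The tags define no new subsets of $U$.} For each epistemic $\xi$ there are
epistemic formulas $\xi^\circ$ and $\xi^i$ $(i\in G)$ such that, for all $u\in U$,
\[
\begin{aligned}
(N,u)\models\xi&\quad\text{iff}\quad(M^\theta,u)\models\xi^\circ,\\
(N,t_i(u))\models\xi&\quad\text{iff}\quad(M^\theta,u)\models\xi^i,
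\qquad\text{whenever $t_i(u)$ lies in $N$.}
\end{aligned}
\]
We define them by recursion. Put $p^\circ=p$ for all $p$, $m^i=\top$, and $p^i=\bot$
for $p\neq m$. Let the translations commute with $\neg$ and $\wedge$. For $j\in H$
and $i\in G$ put
\[
(K_j\xi)^\circ=K_j\xi^\circ,\qquad
(K_i\xi)^\circ=(K_i\xi)^i=K_i\xi^\circ\wedge(K_i\psi_i\to\xi^i).
\]
These clauses work because the $j$-class of $u$ contains no tag, while by
\eqref{eq:tag} its $i$-class contains its one tag exactly when $K_i\psi_i$ holds.
Finally, for $a\ne i$ let $(K_a\xi)^i$ be $\top$ if $\xi$ holds at all $i$-tags of
$N$, and $\bot$ otherwise.

\emph{No reply succeeds.} Suppose that $(N,w)\models\dia{\chi}\dia{B}\varphi$ with
$\chi\in\LH$, and note that $\chi^\circ\in\LH$. Since $B$ holds at $(N^\chi,w)$, each
$t_i(w)$ lies in $N$ and satisfies $\chi$ there. The $i$-tags of $N$ form a single
$j$-class for each $j\in H$, so they all satisfy $\chi$. Thus $N^\chi$ consists of
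all the tags of $N$ and the states that satisfy $\chi^\circ$ in $M^\theta$. By
\eqref{eq:tag}, $(N^\chi)^B=(M^\theta)^{\psi\wedge\chi^\circ}$. Hence
$(M^\theta,w)\models\dia{\psi\wedge\chi^\circ}\varphi$, contrary to \eqref{eq:win}.
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\New$ is valid.
\end{proposition}

\begin{proof}
The basic axioms and rules, $A12$ and $A13$ are the usual laws of knowledge and
announcements, and follow directly from the truth definition. Rules $R7$ and $R8$
preserve validity by \eqref{eq:group} and \eqref{eq:coal}.
Lemmas~\ref{lem:axiom} and~\ref{lem:rule} cover the rest.
\end{proof}

\subsection{Completeness}

We build a countermodel as the union of a sequence of finite trees. Call $\varphi$
\emph{consistent} if $\nvdash\neg\varphi$. In this subsection, `implies' and
`equivalent' mean provably so. Each $K_a$ is an $\mathbf{S5}$ modality, and each
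$[\theta]$ is a normal modality by $A12$ and $R2$. Hence $A6$ gives
\begin{equation}\label{eq:dual}
\vdash\dia{\theta}\varphi\leftrightarrow(\theta\wedge[\theta]\varphi),\qquad
\vdash\neg[\theta]\varphi\leftrightarrow(\theta\wedge[\theta]\neg\varphi),
\end{equation}
and then $A7$ and $A8$ give
\begin{equation}\label{eq:push}
\vdash\dia{\theta}(\varphi\wedge\Kd_a\xi)\leftrightarrow
(\dia{\theta}\varphi\wedge\Kd_a\dia{\theta}\xi).
\end{equation}

\begin{definition}[Labelled tree]
A \emph{labelled tree} is a finite undirected tree with an agent on each edge and a
formula $\gamma_s$ at each node $s$. Its \emph{description at $s$}, written
$\delta_s$, is defined recursively. Root the tree at $s$. Then $\delta_s$ is the
conjunction of $\gamma_s$ and one formula $\Kd_a\mu$ for each child $t$ of $s$, where
$a$ labels the edge $st$ and $\mu$ is the description at $t$ of the subtree rooted
at $t$.
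\end{definition}

\begin{lemma}\label{lem:root}
If one description of a labelled tree is consistent, then all of them are.
\end{lemma}

\begin{proof}
It is enough to compare the ends $s,t$ of an $a$-edge. Cut the edge, and let
$\lambda$ and $\mu$ describe the two parts at $s$ and $t$. Then $\delta_s$ and
$\delta_t$ are equivalent to $\lambda\wedge\Kd_a\mu$ and $\mu\wedge\Kd_a\lambda$. If
$\delta_s$ is inconsistent, then $\lambda$ implies $K_a\neg\mu$. So $\Kd_a\lambda$
implies $\Kd_aK_a\neg\mu$, which implies $\neg\mu$ in $\mathbf{S5}$. Hence $\delta_t$
is inconsistent.
\end{proof}

Each use of $R9$ will put everything decided so far behind one more announcement
$B$. We collect these announcements in a single formula $\beta$.

\begin{definition}[Sketch]
A \emph{sketch} is a labelled tree with consistent descriptions, together with a
formula $\beta$ that is implied by each label $\gamma_s$. It \emph{forces} $\varphi$
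at $s$ if $\vdash\gamma_s\to[\beta]\varphi$. An \emph{extension} of a sketch is a
sketch that contains its nodes and its edges, with the same agents, and forces at
each old node everything that was forced there before.
\end{definition}

By \eqref{eq:dual}, $\neg\varphi$ is forced at $s$ iff $\gamma_s$ implies
$\neg[\beta]\varphi$. Since $\gamma_s$ is consistent, $\varphi$ and $\neg\varphi$ are
never both forced. The formulas forced at $s$ include all theorems and are closed
under modus ponens.

\begin{lemma}[Extension]\label{lem:ext}
Let $s$ be a node of a sketch.
\begin{enumerate}
\item[(a)] For each $\varphi$, some extension forces $\varphi$ or forces
$\neg\varphi$ at $s$.
\item[(b)] If $\neg K_a\varphi$ is forced at $s$, some extension forces $\neg\varphi$
at a node joined to $s$ by an $a$-edge.
\item[(c)] If $\neg[\theta][G]\varphi$ is forced at $s$, some extension forces
$\neg[\theta][\psi]\varphi$ at $s$ for some $\psi\in\LG$.
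\item[(d)] If $[\theta]\cbox{G}\varphi$ is forced at $s$ and $\psi\in\LG$, some
extension forces $[\theta]\varphi_{\psi,\chi}$ at $s$ for some $\chi\in\LH$.
\item[(e)] If $\neg[\theta]\cbox{G}\varphi$ is forced at $s$, there are $\psi\in\LG$
and a single extension that forces $\neg[\theta]\varphi_{\psi,\chi}$ at $s$ for all
$\chi\in\LH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\delta=\delta_s$ and $\theta'=\beta\wedge[\beta]\theta$. By $A9$,
$[\beta][\theta]\xi$ is equivalent to $[\theta']\xi$ for every $\xi$. Whenever
$\delta\wedge\sigma$ is consistent, we can \emph{add} $\sigma$, that is, replace
$\gamma_s$ by $\gamma_s\wedge\sigma$. By Lemma~\ref{lem:root} this gives an extension.

(a) Add $[\beta]\varphi$ or $\neg[\beta]\varphi$. At least one is consistent with
$\delta$.

(b) By $A8$, $\delta$ implies $\Kd_a\neg[\beta]\varphi$. Join a new leaf to $s$ by an
$a$-edge and label it $\neg[\beta]\varphi$. This label implies $\beta$ by
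\eqref{eq:dual}, and the new description at $s$ is equivalent to $\delta$.

(c) As $\delta$ is consistent, $\nvdash\delta\to[\theta'][G]\varphi$. By $R7$ there
is $\psi\in\LG$ with $\nvdash\delta\to[\theta'][\psi]\varphi$. Add
$\neg[\theta'][\psi]\varphi$.

(d) Likewise $\nvdash[\theta']\cbox{G}\varphi\to\neg\delta$. By $R8$ there is
$\chi\in\LH$ with $\nvdash[\theta']\varphi_{\psi,\chi}\to\neg\delta$. Add
$[\theta']\varphi_{\psi,\chi}$.

(e) Here $\nvdash\delta\to[\theta']\cbox{G}\varphi$. Choose $m$ absent from
$\delta,\theta',\varphi$. By $R9$ there is $\psi\in\LG$ such that
$\dia{B}\delta\wedge\neg\Sigma(\theta',\psi,\varphi)$ is consistent. Replace every
label $\gamma_t$ by $\dia{B}\gamma_t$, and replace $\beta$ by
$\beta^*=B\wedge[B]\beta$. By \eqref{eq:push} and induction on the tree, the new
description at $s$ is equivalent to $\dia{B}\delta$. Each $\dia{B}\gamma_t$ implies
$\beta^*$. If $\gamma_t$ implies $[\beta]\xi$, then $\dia{B}\gamma_t$ implies
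$[B][\beta]\xi$, which is equivalent to $[\beta^*]\xi$. So we have an extension.

Now add $\neg\Sigma(\theta',\psi,\varphi)$ at $s$. By $A14$, this formula implies
$\neg[B][\theta']\varphi_{\psi,\chi}$ for every $\chi\in\LH$. By two uses of $A9$, the
latter is equivalent to $\neg[\beta^*][\theta]\varphi_{\psi,\chi}$.
\end{proof}

\begin{proposition}[Truth Lemma]\label{prop:truth}
If a sketch forces $\neg[\top]\varphi_0$ at some node, then $\varphi_0$ is false at a
state of some model.
\end{proposition}

\begin{proof}
Take nodes from $\mathbb{N}$. A \emph{task} is one of the clauses (a)--(e) together
with a node and values for its parameters. There are countably many tasks, so we can
list them with each one occurring infinitely often. Start from the given sketch. At
stage $n$, extend the current sketch as the $n$th task demands if its node exists and
its hypothesis holds, and otherwise do nothing.

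Let $W$ be the set of all nodes that appear, and let $x_s$ be the set of formulas
forced at $s$ at some stage. Each $x_s$ contains all theorems, is closed under modus
ponens, and by (a) contains exactly one of $\varphi$ and $\neg\varphi$ for every
$\varphi$. Let $s\sim_a t$ mean that a possibly empty path of $a$-edges joins $s$ to
$t$, and put $V(p)=\{s:p\in x_s\}$. This defines a model $M$, and we have
\begin{align}
K_a\varphi\in x_s&\quad\text{iff}\quad\varphi\in x_t\text{ for all }t\sim_a s,
\label{eq:xK}\\
{}[\theta][G]\varphi\in x_s&\quad\text{iff}\quad
\forall\psi\in\LG:\ [\theta][\psi]\varphi\in x_s,\label{eq:xG}\\
{}[\theta]\cbox{G}\varphi\in x_s&\quad\text{iff}\quad
\forall\psi\in\LG\ \exists\chi\in\LH:\ [\theta]\varphi_{\psi,\chi}\in x_s.
\label{eq:xC}
\end{align}
Indeed, \eqref{eq:xC} follows from (d) and (e), and \eqref{eq:xG} from $A10$ and (c).
Clause (b) gives \eqref{eq:xK} from right to left. For the other direction, by $A2$
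it is enough to see that $K_a\varphi$ passes along an $a$-edge $st$. If it did not,
some stage would force $K_a\varphi$ at $s$ and $\neg K_a\varphi$ at $t$. By $A8$, the
description at $s$ would then imply
$K_a[\beta]\varphi\wedge\Kd_a\neg K_a[\beta]\varphi$, which is inconsistent by $A3$.

Call $\theta$ \emph{correct} if, for all $s\in W$, we have $\theta\in x_s$ iff
$(M,s)\models\theta$. Variables are correct. Correct formulas are closed under the
Boolean connectives, under $K_a$ by \eqref{eq:xK}, and under provable equivalence by
soundness. Call $\varphi$ \emph{good} if $[\theta]\varphi$ is correct for every
correct $\theta$. We show that every formula is good.

By $A5$--$A8$, variables are good and good formulas are closed under $\neg$, $\wedge$
and $K_a$. In particular all epistemic formulas are good. Next let $\psi$ and
$\varphi$ be good and $\theta$ correct. Then $\theta\wedge[\theta]\psi$ is correct,
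hence so is $[\theta\wedge[\theta]\psi]\varphi$, and by $A9$ so is
$[\theta][\psi]\varphi$. Thus $[\psi]\varphi$ is good. Finally let $\varphi$ be good.
By the closure properties just shown, $[\psi]\varphi$ and $\varphi_{\psi,\chi}$ are
good for all $\psi\in\LG$ and $\chi\in\LH$. Comparing \eqref{eq:xG} with
\eqref{eq:group}, and \eqref{eq:xC} with \eqref{eq:coal}, we see that $[G]\varphi$
and $\cbox{G}\varphi$ are good.

So $\varphi_0$ is good. Since $\top$ is correct, $[\top]\varphi_0$ is correct. It is
therefore false in $M$ at the given node, and so is $\varphi_0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be finite and $P$ countably infinite. A formula of coalition and group
announcement logic is valid if and only if it is a theorem of $\New$.
\end{theorem}

\begin{proof}
Theorems are valid by Proposition~\ref{prop:sound}. Suppose that $\nvdash\varphi$.
Then a single node labelled $\neg\varphi$, with $\beta=\top$, is a sketch. By two
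uses of $A13$, its label implies $\neg[\top][\top]\varphi$, so it forces
$\neg[\top]\varphi$. By Proposition~\ref{prop:truth}, $\varphi$ is not valid.
\end{proof}

\section{Conclusion}

The question left open in \cite{ga18} has a negative answer: the system $\Old$ is
incomplete. The validities it was meant to capture do have an infinitary Hilbert
axiomatisation in the same language, so relativised announcements are not needed for
that purpose. Our argument uses an infinite supply of variables, both in the
soundness of $R9$ and in applying it, and says nothing about finite $P$. It also uses
the group operator $\dia{H}$ in Definition~\ref{def:seal}, so it does not axiomatise
$\mathbf{CAL}$ alone. We leave open whether the envelope can be built from coalition
operators only, and we have not addressed finitary axiomatisability.

\end{document}
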